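# Fixed-Budget Target-Time Best-Arm Identification by Covering Elimination: Smaller Budgets and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In target-time best-arm identification (BAI), the rewards of $K$ arms drift as sampling moves away from a target time, and the learner must find an arm that is nearly best at that time. Baby, Wang and Pyati (2026) proved that $4H_{\rm NS}\log_2K$ pulls suffice, where $H_{\rm NS}$ measures how deep into the reward streams one must look. We give an algorithm whose sufficient budget is never larger and can be smaller by a factor of order $K$ or more. It replaces $H_{\rm NS}\log K$ by a sum of per-arm depths and, up to logarithms, divides this sum by the number of comparably easy good arms. We also prove matching lower bounds. In particular, the minimax budget over $\{H_{\rm NS}\le h\}$ is $\Theta(h\log K)$, and it equals $(\tfrac12+o(1))h\log_2K$ as $K\to\infty$ and the error probability tends to zero. Finally, we show that no policy has such a guarantee at all confidence levels at once, which answers an open question of Baby et al.

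## 1 Introduction

We study the fixed-budget target-time BAI problem of Baby et al. (2026). Each arm has a stream of noisy rewards, ordered by distance from a target time, and a pull reveals the next entry. After $B$ pulls, the learner must name an arm whose mean at the target time is within $\epsilon$ of the best. Deeper entries help to average out noise, but they may rank the arms differently. One example from that paper is a finished laboratory study whose stored samples are expensive to analyze.

The best known guarantee is for their algorithm `SignCount-SH`, which runs pairwise duels inside Sequential Halving. It succeeds with probability $1-\delta$ when $B\ge4H_{\rm NS}\log_2K$. This leaves three questions. The bound pays $\log K$ on every instance and does not decrease in proportion to the number of good arms: can it be improved? For constant $\delta$, their upper and lower bounds differ by a factor of order at least $\log^2K$: what is the minimax budget? Must $\delta$ be given to the algorithm?

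Our contributions are as follows.

- We introduce `Cover-Elim` (Algorithm 1) and a complexity $H_{\rm cov}\le H_{\rm NS}\log_2K$, and prove that $4H_{\rm cov}$ pulls suffice (Theorem 5). The algorithm has the same inputs and assumptions as `SignCount-SH`.
- We prove a lower bound for each profile of depths that is tight up to a universal constant (Theorem 8). From it we determine the minimax budget (Theorem 9). We also characterize the cost of not knowing the number of good arms (Theorem 10).
- We prove that a guarantee in terms of $H_{\rm NS}$ cannot hold for all $\delta$ simultaneously, however much the budget is inflated (Theorem 11).

**Notes on technical novelty.** A sum of depths suggests dropping each arm as soon as it loses a duel. Under drift this is unsafe, because the only good arm able to defeat the bad arms may itself lose to another good arm. We drop an arm when it is *covered*, in the sense of the deep covering relation of social choice theory (Duggan, 2013). We show that the covering arm inherits the ability to remove every bad arm on time.

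To benefit from many good arms we use random subsets, as in Hyperband and bracketing (Li et al., 2018; Katz-Samuels & Jamieson, 2020). Under drift, the winners of different subsets cannot be compared by their empirical means. We combine the subsets through pointers that record who covered whom, and prove that following the most recent pointers leads to a good arm.

Related work is discussed in Appendix A.

## 2 Setting

There are $K\ge2$ arms, and the protocol is as follows.

- The $t$-th pull of arm $a$ reveals $Y_{a,t}=\mu_a(t)+\xi_{a,t}$. Depth $t=1$ is the target time. The means form the instance $\theta$ and are fixed in advance.
- A policy makes at most $B$ pulls, adaptively and possibly at random, and then recommends an arm $\hat i$.

**Assumptions.** The $\xi_{a,t}$ are independent, centered and $\sigma$-sub-Gaussian, with $\sigma$ known. We index the streams by all $t\ge1$, although only the first $B$ entries can be observed.

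For the upper bounds, arm 1 denotes a best arm at the target time. Ties are allowed. Let $\Delta_a=\max_b\mu_b(1)-\mu_a(1)$. For $\epsilon\ge0$, the good arms are $\mathcal G_\epsilon=\{a:\Delta_a\le\epsilon\}$, their number is $M$, and the remaining arms $\mathcal B_\epsilon$ are bad. We assume $\mathcal B_\epsilon\neq\emptyset$, since otherwise every answer is correct. A policy is *$(\epsilon,\delta)$-correct* on $\theta$ if $\mathbb P_\theta(\Delta_{\hat i}>\epsilon)\le\delta$.

Fix $\delta\in(0,1)$. For scales $j\ge0$ put
$$k_j=2^j,\qquad L_j=\log\frac{\pi^2K(j+1)^2}{3\delta},\qquad q_j=2\sigma\sqrt{2L_j/k_j},$$
and let $k_{-1}=0$. Write $\bar d_{a,b}(k)=\frac1k\sum_{t\le k}(\mu_a(t)-\mu_b(t))$, and let $\hat d_{a,b}(k)$ be the same average of the observed rewards. We display the dependence on $\delta$ only when needed.

**Definition 1** (Baby et al., 2026). *If $\mu_a(1)>\mu_b(1)$, the resolving depth $\tau_{a,b}$ is the least $k_j$ such that $\bar d_{a,b}(k_j)>3q_j$ and $\bar d_{a,b}(k_i)>-q_i$ for all $i<j$. If there is no such scale, or if $\mu_a(1)\le\mu_b(1)$, we set $\tau_{a,b}=\infty$. The ranking depth of a good arm $g$ and a bad arm $a$ is*
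$$\rho_{g,a}=\max_{b\in[K]}\min\{\tau_{g,b},\tau_{b,a}\}.$$
*With $\rho_{g,[m]}$ the $m$-th largest of these depths over the bad arms,*
$$H_{\rm NS}=\min_{g\in\mathcal G_\epsilon}\ \max_{1\le m\le K-M}(M+m)\,\rho_{g,[m]}.$$

The terms $b=g$ and $b=a$ both equal $\tau_{g,a}$, so this agrees with the original definition of $\rho_{g,a}$.

Theorem 5 of Baby et al. states that `SignCount-SH` is $(\epsilon,\delta)$-correct when $B\ge4H_{\rm NS}\log_2K$. Their Theorem 8 assumes Gaussian noise, $K\ge8$, $\delta\le1/4$, $0<\epsilon\le\sigma/8$ and sufficiently large $h$. It states that correctness on $\Theta_h=\{\theta:H_{\rm NS}\le h\}$ requires
$$B\gtrsim \frac{h\log(1/\delta)}{\log(eK/\delta)+\log\log(e^e+h/K)}.\tag{1}$$

## 3 Main Results

We describe the algorithm, then its guarantee, and then the lower bounds. Complete proofs are in Appendix B.

### 3.1 Algorithm

We use the duel of Baby et al. unchanged. Say that $a$ *beats* $b$ by scale $j$, written $a\to_jb$, if some scale $i\le j$ has $|\hat d_{a,b}(k_i)|>2q_i$ and $\hat d_{a,b}$ is positive at the first such scale. Write $a\to b$ if this holds for some $j$. These relations are defined on the full streams, and $a\to_jb$ can be checked from $k_j$ pulls of each arm. A win persists at all later scales, and $a\to b$ excludes $b\to a$. In particular, no arm beats itself.

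The algorithm maintains active sets $A_0\supseteq A_1\supseteq\cdots$. For $c,a\in A_j$, say that $c$ *covers* $a$ at scale $j$, written $c\triangleright_ja$, if
$$\text{for every }b\in A_j,\qquad c\to_jb\quad\text{or}\quad b\to_ja.\tag{2}$$

The active set is a union of *tracks* $T_\dagger,T_0,\dots,T_R$, where $R=\lfloor\log_2K\rfloor$. Each track has its own share of the budget. The default shares, whose sum is at most $B$, are
$$B_\dagger=\frac B2,\qquad B_0=\frac B4,\qquad B_r=\frac{B}{4r(r+1)}\quad(1\le r\le R).$$

> **Algorithm 1: `Cover-Elim`**
>
> **Input:** $K,\delta,\sigma$, and shares $B_\dagger,B_0,\dots,B_R$ with sum at most $B$.
>
> 1. Set $T_\dagger=T_0=[K]$. For $r\ge1$, put each arm in $T_r$ independently with probability $2^{-r}$. Initially no arm has a pointer.
> 2. For $j=0,1,2,\dots$:
>    - (a) Each track $T$ pays $(k_j-k_{j-1})|T|$ from its share. A track that cannot pay is emptied.
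>    - (b) Let $A_j$ be the union of the tracks. If it is empty, set $J=j-1$ and go to Step 3. Otherwise bring every arm of $A_j$ to $k_j$ pulls.
>    - (c) Give each arm that is covered at scale $j$ a pointer to any arm that covers it, overwriting its previous pointer.
>    - (d) From each $T_r$, simultaneously delete all arms covered at scale $j$ by an arm of that same track.
>    - (e) From $T_\dagger$, delete all arms beaten by scale $j$ by an arm of $A_j$. Call the remaining set $U_j$.
> 3. Start from an arm of $U_J$, or from any arm of $A_J$ if $U_J$ is empty. Follow pointers until an arm without a pointer is reached, and return it. If $A_0$ is empty, return any arm.

Every pull is paid for by some track, so the budget is respected. A track that is nonempty at Step 2(b) of scale $j$ has paid at least $k_j$, so the loop ends. Lemma 13 shows that pointers never form a cycle.

The track $T_\dagger$ performs successive elimination (Even-Dar et al., 2006). In the other tracks, an arm is deleted only by a member of its own track, but the test (2) ranges over *all* active arms. The first feature keeps each track's cost under control. The second allows the tracks to be combined in Step 3.

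### 3.2 Analysis of Simple Regret

The noise enters the analysis through one event. The next lemma is the duel guarantee of Baby et al., with the union bound taken over pairs.

**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-\delta^2/10$ on which $\tau_{a,b}\le k_j$ implies $a\to_jb$, for all $a,b,j$.*

We now define our complexity measure.

**Definition 3.** *For a good arm $g$, let $t_g=\max_{a\in\mathcal B_\epsilon}\rho_{g,a}$ and*
$$S_g=Mt_g+\sum_{a\in\mathcal B_\epsilon}\rho_{g,a}.$$
*Sort these values as $S_{(1)}\le\dots\le S_{(M)}$. Let $D=\sum_{a\ne1}\tau_{1,a}$ and $\Lambda=\log(4/\delta)$. The covering complexity is*
$$H_{\rm cov}=\min\left\{S_{(1)},\ \ \min_{1\le s\le M}\frac{8\Lambda\log_2^2(2s)}{s}\,S_{(s)},\ \ D\right\}.$$

The quantity $S_g$ is the cost of sampling each bad arm to its ranking depth, and each good arm until the last bad arm is resolved. The second term discounts this cost when many good arms could play the role of $g$. The third term involves only direct comparisons with the best arm.

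**Lemma 4.** *On every instance,* $H_{\rm cov}\le S_{(1)}\le\min\{\log_2K,\ 1+\tfrac12\log_2K\}\,H_{\rm NS}$.

Let $s_0=1$ and $s_r=\lceil2^r\Lambda\rceil$ for $r\ge1$. Our main result follows.

**Theorem 5.** *For every instance and every $\epsilon\ge0$, `Cover-Elim` with the default shares is $(\epsilon,\delta)$-correct whenever*
$$B\ge4H_{\rm cov}.$$
*With arbitrary shares, it is $(\epsilon,\delta)$-correct whenever*

*(i) $B_0\ge S_{(1)}$, or*

*(ii) $B_r\ge4\cdot2^{-r}S_{(s_r)}$ for some $r\ge1$ with $s_r\le M$.*

*Proof sketch.* Suppose a track starts with a good arm $g$. While $g$ is present, it covers each bad arm $a$ by depth $\rho_{g,a}$. If $g$ is deleted, the arm that covers it inherits this property. The track therefore reaches depth $t_g$ at cost at most $S_g$, or about $2^{-r}S_g$ if it was subsampled at rate $2^{-r}$.

Now consider the last arm on the pointer path that was active at depth $t_g$. It was uncovered at that depth. If the path ended at a bad arm, then the heir of $g$ would have covered it, which is a contradiction. ∎

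**Remark 6.** By Lemma 4, the condition $B\ge4H_{\rm NS}\log_2K$ implies ours. The default algorithm knows neither $\epsilon$, nor $M$, nor any depth. Section 4 shows that each of the three terms of $H_{\rm cov}$ gives an unbounded improvement.

**Corollary 7** (Stationary instances). *Suppose the means do not depend on $t$. Let $\epsilon>0$, $s=|\mathcal G_{\epsilon/2}|$ and $\ell_\epsilon=\log(eK/\delta)+\log\log(e^e+\sigma^2/\epsilon^2)$. Then*
$$H_{\rm cov}\lesssim\min\left\{1,\frac{\Lambda\log^2(2s)}{s}\right\}\left(K+\sigma^2\ell_\epsilon\sum_{a=1}^K\frac1{\max(\Delta_a,\epsilon)^2}\right).$$

Thus we recover the division by $|\mathcal G_{\epsilon/2}|$ known from Zhao et al. (2023). Their bound, which requires stationarity, has a better dependence on $\delta$.

We turn to lower bounds. **In Theorems 8–11 and Proposition 12, the noise is $\mathcal N(0,\sigma^2)$, $\delta\le1/4$ and $0<\epsilon\le\sigma/8$.** A *profile* is a sequence $w_1\ge\dots\ge w_K\ge2$ of powers of two, and $|w|=\sum_aw_a$.

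**Theorem 8** (Lower bound for each profile). *Let $w$ be a profile, and let $1\le s\le K/2$ satisfy $w_{2s}=w_1$ and $\epsilon\le\sigma/(8\sqrt s)$. There is an instance $\theta(w,s)$ with good arms $1,\dots,s$ such that $\rho_{g,a}=\tau_{g,a}=w_a$ and $S_g=|w|$ for all $g\le s<a$. Every policy that is $(\epsilon,\delta)$-correct on all relabelings of this instance has*
$$B\ge\frac{|w|}{28}\min\left\{1,\frac{\log(1/\delta)}s\right\}.$$

Conversely, `Cover-Elim` with its whole budget on one suitable track needs at most $|w|\min\{1,8\Lambda/s\}$ pulls on every instance with these ranking depths. Since $\Lambda\le2\log(1/\delta)$, the worst-case budget for each such profile is determined up to a universal constant. For $s=1$, the depths $w_2,\dots,w_K$ of the bad arms are arbitrary.

**Theorem 9** (Minimax budget). *Let $h\ge2K$, and let $B^*$ be the least budget with which some policy is $(\epsilon,\delta)$-correct on all of $\Theta_h$. Then*
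$$\frac{h\log K}{56}\le B^*\le\frac h2\log_2K+h.$$
*Moreover, if $\ell=\lceil\log_2K\rceil$ and $K\ge4\ell^3$, then*
$$B^*\ge\left(1-\sqrt\delta-\frac2\ell\right)\frac h2\log_2\frac K{4\ell^3}.$$
*Hence $B^*=(\frac12+o(1))h\log_2K$ as $K\to\infty$ and $\delta\to0$, uniformly in $h$ and $\epsilon$.*

For constant $\delta$, this improves (1) by a factor of order at least $\log^2K$. It also shows that an improvement of more than a constant factor in the upper bound requires a finer measure than $H_{\rm NS}$.

The next result shows that splitting the budget among tracks is unavoidable.

**Theorem 10** (Cost of adaptation). *Let $\epsilon\le\sigma/(8\sqrt K)$. Let $I$ be a set of integers $r\ge0$ with $s_r\le K/2$, and let $v_r\ge2^{1-r}K/B$ for $r\in I$. Consider the instances for which some $r\in I$ satisfies $s_r\le M$ and $S_{(s_r)}\le2^rv_rB$. A policy with budget $B$ that is $(\epsilon,\delta)$-correct on all of them exists if $\sum_{r\in I}v_r\le1/4$, and does not exist if $\sum_{r\in I}v_r>140$.*

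Since $\sum_r1/\log(2s_r)$ diverges, the factor $\log_2^2(2s)$ in $H_{\rm cov}$ cannot be replaced by $O(\log(2s))$.

Finally, we address the question raised after Corollary 7 of Baby et al.

**Theorem 11** (No guarantee uniform in $\delta$). *Suppose a policy, with any budget, is $(\epsilon,\delta)$-correct on all instances with $H^{(\delta)}_{\rm NS}\le2K$. Then for every $\delta'\in(0,1)$ there is an instance with $H_{\rm NS}^{(\delta')}\le4K$ on which it returns a bad arm with probability at least $(\delta/(14K))^{97}$.*

Take $\delta'<(\delta/(14K))^{97}$ and then $B$ large. It follows that, for any finite function $f$, no policy that ignores the confidence level can be $(\epsilon,\delta)$-correct for all $\delta$ whenever $B\ge f(K,\delta,H^{(\delta)}_{\rm NS})$.

## 4 Examples

We compare the two guarantees on explicit instances, with Gaussian noise, $\delta\le1/4$ and $0<\epsilon\le\sigma/(8\sqrt K)$. Let $K$ and $t\ge4$ be powers of two, and put $u(k_j)=3k_jq_j$. This function is increasing. All three examples have $H_{\rm NS}=Kt$, so the earlier guarantee asks for $4Kt\log_2K$ pulls.

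**Equal depths.** For $\theta(w,1)$ with $w=(t,\dots,t)$, we have $H_{\rm cov}\le Kt$. Here `SignCount-SH` itself needs $Kt\log_2K$ pulls. With fewer, it discards half of the arms before any reaches depth $t$. Its error under the law $\mathbb P'$ of Appendix B.2 is then at least $1/2$, which violates (5).

**Many good arms.** For $\theta(w,K/2)$ with the same $w$, we have $H_{\rm cov}\le16\Lambda t\log_2^2K$. The dependence on $K$ becomes polylogarithmic.

**One close contender.** Let $\mu_1(1)=2\epsilon$, $\mu_1(2)=3q_1$, $\mu_2(t)=-u(t)$, and $\mu_a(2)=-3q_1$ for $a\ge3$. All other means are zero. Then $\tau_{1,a}=2$ for $a\ge3$, and $\tau_{1,2}=t$ because $2\epsilon+3q_1<u(2)$. Taking $b=2$ in Definition 1 shows that every $\rho_{1,a}$ equals $t$. However, $H_{\rm cov}\le D=t+2(K-2)$, which is at most $3t$ when $t\ge K$.

The last example suggests replacing $\rho_{g,a}$ by $\tau_{g,a}$ in $S_g$ as well. With several good arms this is impossible.

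**Proposition 12.** *For $K=5$ there are five instances, each with a single bad arm $a$ and a good arm $g$ with $\tau_{g,a}\le32$, such that every policy with any budget errs with probability more than $1/10$ on one of them.*

## 5 Conclusion

Covering elimination solves target-time BAI with a budget governed by a sum of depths, discounted by the number of good arms. We determined the minimax budget over $\Theta_h$ and showed that the confidence level must be an input. Our lower bounds are worst-case over instances with given depths, so individual instances may be easier. It remains to find restrictions on the drift under which guarantees uniform in $\delta$ become possible, and to evaluate the algorithm empirically.

## A Related Work

**Target-time BAI.** The model, the duel, the depths $\tau$ and $\rho$, and the complexity $H_{\rm NS}$ are due to Baby et al. (2026). They use the pattern (2) in their analysis, to show that a good arm outscores a bad one. We use it as the elimination rule, which requires control of what happens when a good arm is covered.

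**Stationary BAI.** The relation between $S_{(1)}$ and $H_{\rm NS}$ parallels that between $H_1$ and $H_2$ in Audibert et al. (2010). Sequential Halving (Karnin et al., 2013) needs no confidence parameter, and Carpentier & Locatelli (2016) show that its kind of guarantee must pay a factor $\log K$ over $H_1$. This does not conflict with Theorem 5, because our algorithm, like `SignCount-SH`, is given $\delta$. Balagopalan et al. (2026) reduce fixed-budget identification to fixed-confidence identification at logarithmic cost. Theorem 11 shows that the confidence parameter cannot be removed here. A related distinction between estimators for one and for many confidence levels appears in Devroye et al. (2016).

**Many good arms.** Running random subsets of several sizes is the idea behind Hyperband (Li et al., 2018) and bracketing (Katz-Samuels & Jamieson, 2020; Zhao et al., 2023). These methods rely on stationarity or, as in Jamieson & Talwalkar (2016), on sequences that converge to the value of interest. In our setting, deep observations may be arbitrarily misleading.

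**Covering relations.** Uncovered sets are classical in tournament theory (Miller, 1980). Relation (2) is the deep covering of Duggan (2013), with unresolved duels treated as ties. Its transitivity on a fixed set is known. We need versions that hold while the set shrinks and further duels are resolved.

**Other non-stationary models.** Xiong et al. (2024) and Maynard-Zhang et al. (2026) seek the best arm on average over the horizon. Zierahn et al. (2026) allow a common adversarial shift with fixed gaps. Neither model covers a target-time ordering with changing gaps.

## B Omitted Proofs

### B.1 Upper Bound Analysis

**Proof of Lemma 2.** Let $\mathcal E$ be the event that $|\hat d_{a,b}(k_j)-\bar d_{a,b}(k_j)|\le q_j$ for all $a,b,j$. Each difference is sub-Gaussian with variance proxy $2\sigma^2/k_j$, so it violates its bound with probability at most $2e^{-2L_j}$. Therefore
$$\mathbb P(\mathcal E^c)\le\frac{K^2}2\sum_{j\ge0}\frac{18\delta^2}{\pi^4K^2(j+1)^4}=\frac{\delta^2}{10}.$$
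On $\mathcal E$, if $\tau_{a,b}=k_j$, then $\hat d_{a,b}(k_i)>-2q_i$ for $i<j$ and $\hat d_{a,b}(k_j)>2q_j$. So the first threshold crossing occurs by scale $j$ and is positive. ∎

For a good arm $g$, define the cost of arm $a$ as $\kappa_g(a)=\rho_{g,a}$ if $a$ is bad and $\kappa_g(a)=t_g$ if $a$ is good. Then $S_g=\sum_a\kappa_g(a)$.

**Proof of Lemma 4.** Assume $H=H_{\rm NS}<\infty$, and let $g$ attain it. The terms $m=K-M$ and $m=1$ give $H\ge K$ and $t_g\le H/2$.

For $k_j\le t_g$, let $n_j=|\{a:\kappa_g(a)\ge k_j\}|$. Then $n_j=M+m$ for some $m\ge1$ with $\rho_{g,[m]}\ge k_j$, so $n_j\le\min\{K,H/k_j\}$. All costs are powers of two, and hence
$$S_g=\sum_{j:\,k_j\le t_g}(k_j-k_{j-1})n_j.$$
The scales with $k_j\le H/K$ contribute at most $H$ in total. Each other scale has $j\ge1$ and $H/K<k_j\le H/2$, and contributes at most $H/2$. There are at most $\lceil\log_2(K/2)\rceil\le\log_2K$ of them.

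Thus $S_g\le(1+\frac12\log_2K)H$, which is at most $H\log_2K$ for $K\ge4$. For $K\in\{2,3\}$, use $S_g\le Kt_g\le KH/2\le H\log_2K$. ∎

The following lemma holds for every realization of the rewards.

**Lemma 13** (Propagation).

*(a) If $c\triangleright_ja$, then $c\to_ja$. If in addition $b\in A_j$ and $b\to c$, then $b\to_ja$.*

*(b) There is no sequence $x_0,\dots,x_n=x_0$ with $n\ge1$ and $x_{i+1}\triangleright_{j_i}x_i$ for all $i<n$, whatever the scales $j_i$.*

*Proof.* For the first claim of (a), take $b=a$ in (2). For the second, $b\to c$ excludes $c\to_jb$, so (2) gives $b\to_ja$.

For (b), rotate the cycle so that $j_{n-1}$ is the largest scale. Then $x_n\in A_{j_i}$ for every $i$, and $x_n\to x_{n-1}$. Applying (a) repeatedly with $b=x_n$ gives $x_n\to x_i$ for $i=n-1,\dots,0$. So $x_n$ beats itself, which is impossible. ∎

Fix a good arm $g$ with $t_g=k_{j^*}<\infty$. Call $c\in A_j$ an *heir of $g$ at scale $j$* if
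$$c\to_ib\ \text{ or }\ b\to_ia\qquad\text{for all }a\in\mathcal B_\epsilon,\ b\in A_j\text{ and }i\ge j\text{ with }k_i\ge\rho_{g,a}.\tag{3}$$
The bad arm $a$ in (3) need not be active.

**Lemma 14** (An heir survives). *Suppose $\mathcal E$ holds, and the initial set $T_r$ contains $g$ and satisfies $\sum_{a\in T_r}\kappa_g(a)\le B_r$. Then $j^*\le J$, and $A_{j^*}$ contains an heir at scale $j^*$.*

*Proof.* We first record three facts.

1. If $g\in A_0$, then $g$ is an heir at scale $0$. This follows from Lemma 2 and the definition of $\rho_{g,a}$.
2. An heir at scale $j$ that lies in $A_{j+1}$ is an heir at scale $j+1$, because $A_{j+1}\subseteq A_j$.
3. If $c$ is an heir at scale $j$ and $c'\triangleright_jc$, then so is $c'$. To see this, take $a,b,i$ as in (3). By (2), either $c'\to_jb$ or $b\to_jc$. In the first case we are done. In the second, $c\to_ib$ is impossible, so (3) for $c$ gives $b\to_ia$.

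We show by induction on $j\le j^*$ that the track pays for scale $j$, and that after Step 2(d) it contains an heir and no bad arm with $\rho_{g,a}\le k_j$.

Assume this for all earlier scales. A bad arm $a$ in the track at the start of a scale $i\le j$ has $\rho_{g,a}>k_{i-1}$, and so $\rho_{g,a}\ge k_i$. Its charges through scale $j$ therefore telescope to at most $\rho_{g,a}$. The charges for a good arm total at most $k_j\le t_g$. So the track can pay for scale $j$.

By Fact 1 or Fact 2, the track now contains an heir at scale $j$. While that heir is covered by an arm of the track, replace it by the covering arm. This process ends by Lemma 13(b). By Fact 3 it ends at an heir $c$, and $c$ survives Step 2(d). Taking $i=j$ in (3) shows that $c$ covers every bad arm of the track with $\rho_{g,a}\le k_j$, so these arms are deleted. ∎

**Lemma 15** (Pointers lead to a good arm). *If $j^*\le J$ and $A_{j^*}$ contains an heir $c$ at scale $j^*$, then the returned arm is good.*

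*Proof.* Let $x_0,\dots,x_n$ be the path followed in Step 3. Since $x_0\in A_J\subseteq A_{j^*}$, there is a last index $m$ with $x_m\in A_{j^*}$.

The arm $x_m$ is not covered at scale $j^*$. Otherwise its final pointer would have been set at a scale at least $j^*$ and would lead into $A_{j^*}$, contrary to the choice of $m$. Also, for $m\le i<n$ we have $x_{i+1}\triangleright_{j_i}x_i$ with $j_i<j^*$, because $x_{i+1}\notin A_{j^*}$.

Suppose $x_n$ is bad, and take any $b\in A_{j^*}$. Since $k_{j^*}\ge\rho_{g,x_n}$, (3) gives $c\to_{j^*}b$ or $b\to_{j^*}x_n$. In the second case, $b$ lies in $A_{j_i}$ for all $m\le i<n$. Applying Lemma 13(a) for $i=n-1,\dots,m$ then gives $b\to_{j^*}x_m$. Hence $c\triangleright_{j^*}x_m$, a contradiction. ∎

**Proof of Theorem 5.**

*Condition (i).* Apply Lemmas 14 and 15 to $T_0=[K]$ and an arm $g$ attaining $S_{(1)}$. The algorithm succeeds on $\mathcal E$.

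*Condition (ii).* Write $s=s_r$, $S=S_{(s)}$ and $\lambda=2^{-r}s\ge\Lambda>1$. Choose a set $\mathcal A$ of $s$ good arms with $S_g\le S$. The initial $T_r$ misses $\mathcal A$ with probability at most $e^{-\lambda}\le\delta/4$.

Condition on $g$ being the arm of least index in $\mathcal A\cap T_r$. The other arms still enter $T_r$ independently, each with probability at most $2^{-r}$. Moreover $\kappa_g(a)\le t_g\le S/M\le S/s$ for all $a$. So
$$W=\frac sS\sum_{a\in T_r\setminus\{g\}}\kappa_g(a)$$
is a sum of independent $[0,1]$-valued variables, with mean at most $\lambda$. It follows that $\mathbb Ee^W\le e^{(e-1)\lambda}$, and so $\mathbb P(W\ge e\lambda)\le e^{-\lambda}\le\delta/4$. When $W<e\lambda$,
$$\sum_{a\in T_r}\kappa_g(a)\le(1+e\lambda)\frac Ss\le4\cdot2^{-r}S\le B_r.$$
By Lemmas 14 and 15, the error probability is at most $\delta/2+\delta^2/10\le\delta$.

We note a consequence. Let $2\Lambda\le s\le M$ and $r=\lfloor\log_2(s/\Lambda)\rfloor$. Then $1\le r\le\log_2s$, $s_r\le s$ and $2^{-r}<2\Lambda/s$. So (ii) holds as soon as
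$$B_r\ge8\Lambda S_{(s)}/s.\tag{4}$$
Together with (i), this proves the converse stated after Theorem 8.

*Default shares.* We treat the three terms of $H_{\rm cov}$ in turn.

If $B\ge4S_{(1)}$, then (i) holds.

Suppose $B\ge32\Lambda\log_2^2(2s)S_{(s)}/s$. If $s<2\Lambda$, then $B\ge4S_{(1)}$. Otherwise (4) holds, because $r(r+1)\le\log_2^2(2s)$.

Finally, suppose $B\ge4D$ and $\mathcal E$ holds. Arm 1 beats every other arm, so it is never beaten and never receives a pointer. As long as $T_\dagger$ can pay, it contains arm 1, and each $a\ne1$ leaves it by depth $\tau_{1,a}$. Its charges through scale $j$ are thus at most $D+k_j$. It therefore pays for every scale with $k_j\le B/4$, and so $k_J\ge\max_{a\ne1}\tau_{1,a}$.

If $k_J>B/4$, then every other track is empty at scale $J$, since its share is at most $B/4$. So in either case $T_\dagger$ pays for scale $J$. Hence $U_J=\{1\}$, and arm 1 is returned. ∎

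**Proof of Corollary 7.** In proving their Corollary 7, Baby et al. show that a stationary pair with $\mu_a>\mu_b$ and $x=\sigma^2/(\mu_a-\mu_b)^2$ satisfies
$$\tau_{a,b}\lesssim1+x\left[\log(eK/\delta)+\log\log(e^e+x)\right].$$
Let $g\in\mathcal G_{\epsilon/2}$ and $a\in\mathcal B_\epsilon$. Then $\mu_g-\mu_a\ge\Delta_a/2$, so for every $b$ one of $\mu_g-\mu_b$ and $\mu_b-\mu_a$ is at least $\Delta_a/4$. Hence $\rho_{g,a}\lesssim1+\sigma^2\ell_\epsilon/\Delta_a^2$ and $t_g\lesssim1+\sigma^2\ell_\epsilon/\epsilon^2$. Summing bounds $S_g$ for each of these $s$ arms. This bounds both $S_{(1)}$ and $S_{(s)}$. ∎

### B.2 Lower Bound Analysis

**Intuition.** Drift can hide nearly all evidence about an arm until depth $w_a$. The learner must then search. To inspect a given fraction of the deepest arms, it must inspect a comparable fraction of the candidates at every shallower scale, since it cannot yet tell them apart. These costs add over the scales. As is standard in BAI lower bounds (Audibert et al., 2010), we consider all relabelings of one instance.

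**Hard family.** Let $t=w_1$ and $n=|\{a:w_a=t\}|\ge2s$, and recall that $u(k_j)=3k_jq_j$. In $\theta(w,s)$ all means are zero, with these exceptions:

- For $a\le s$, set $\mu_a(1)=3\epsilon/2$ and $\mu_a(t)=u(t)$.
- For $a>s$, set $\mu_a(1)=-\epsilon/(w_a\sqrt K)$. If $w_a<t$, also set $\mu_a(w_a)=-u(w_a)$.

**Lemma 16** (Depths of the hard family). *The good arms are $1,\dots,s$. For $g\le s<a$ we have $\rho_{g,a}=\tau_{g,a}=w_a$ and $S_g=|w|$.*

*Proof.* The first claim is immediate. Let $a$ be bad, and let $b$ be good or satisfy $w_b>w_a$. Then $\gamma=\mu_b(1)-\mu_a(1)$ lies in $(0,2\epsilon]$. For $k_i<w_a$ we have $\bar d_{b,a}(k_i)=\gamma/k_i\in(0,3q_i)$. For $k_j=w_a$ we have $\bar d_{b,a}(k_j)=\gamma/k_j+3q_j$. So $\tau_{b,a}=w_a$.

Every other arm $b$ is bad with $w_b\le w_a$, and the same computation gives $\tau_{g,b}=w_b\le w_a$. Hence $\rho_{g,a}=w_a$. Finally $t_g=t$ because $n>s$, and so $S_g=|w|$. ∎

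Assign the $K$ *roles* of $\theta(w,s)$ to the arms uniformly at random. Call the $n$ roles with $w_a=t$ *top* roles. We use three laws:

- $\mathbb P$ uses the means above.
- $\mathbb P'$ replaces all target-time means by zero.
- $\mathbb P_0$ also removes the upward jumps $u(t)$.

Let $F$ be the event that the recommended arm has none of the roles $1,\dots,s$. Let $Z$ be the number of arms with top roles that are pulled at least $t$ times, and put $z=\mathbb E_0Z/n$.

**Lemma 17** (Correctness requires deep inspection). *If a policy is $(\epsilon,\delta)$-correct on all relabelings, then*
$$z\ge\frac1{14}\min\left\{1,\frac{\log(1/\delta)}s\right\}.$$
*If $s=1$, then also $z\ge1-\sqrt\delta-1/n$.*

*Proof.* We have $\sum_a\mu_a(1)^2\le4s\epsilon^2\le\sigma^2/16$. The Gaussian likelihood ratio therefore satisfies $\mathbb E(d\mathbb P'/d\mathbb P-1)^2\le e^{1/16}-1<0.26^2$. By Cauchy–Schwarz and $\mathbb P(F)\le\delta\le1/4$,
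$$\mathbb P'(F)\le\delta+0.26\sqrt\delta\le0.76\sqrt\delta.\tag{5}$$

Couple $\mathbb P'$ and $\mathbb P_0$ by using the same roles, noise and internal randomness. Under $\mathbb P_0$ all top roles have identical means. So, given the run and the set of top arms, the good arms form a uniform $s$-subset of that set. If this subset avoids the recommended arm and the $Z$ top arms pulled $t$ times, then the two runs coincide and $F$ occurs. Hence
$$\mathbb P'(F)\ge\mathbb E_0\frac{\binom{(n-Z-1)_+}{s}}{\binom ns}=\left(1-\frac sn\right)\mathbb E_0\prod_{i=1}^s\left(1-\frac Z{n-i}\right)_+.$$

For $s=1$ this is at least $1-z-1/n$, and (5) gives the second claim.

In general, $n\ge2s$ and Jensen's inequality give $\mathbb P'(F)\ge\frac12(1-2z)_+^s$. By (5), $(1-2z)_+^s\le1.52\sqrt\delta\le\delta^{1/6}$. Let $m=\min\{1,\log(1/\delta)/s\}$. Using $1-e^{-x}\ge x/(1+x)$, we obtain $2z\ge1-e^{-m/6}\ge m/7$. ∎

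**Lemma 18** (Deep inspection costs at every scale). *Every policy satisfies $B\ge|w|z/2$. It also satisfies $B\ge|w|\left(z-\frac3{2\ell}\right)$ for every positive integer $\ell$ with $\ell^3\le n$.*

*Proof.* Work under $\mathbb P_0$. For $k_j\le t$, let $Q_j$ be the set of arms whose role has $w_a\ge k_j$, and let $n_j=|Q_j|$. Let $X_j$ be the number of these arms pulled at least $k_j$ times. Then
$$B\ge\sum_j(k_j-k_{j-1})X_j,\qquad|w|=\sum_j(k_j-k_{j-1})n_j.$$
It suffices to show, for each $j$, that $\mathbb E_0X_j/n_j$ is at least $z/2$ and at least $z-\frac3{2\ell}$.

Condition on $Q_j$, the roles outside $Q_j$, the noise and the internal randomness. List the arms of $Q_j$ in the order in which they receive their $k_j$-th pull, followed by the rest in index order. All these arms have mean zero before depth $k_j$. So the identity of the $m$-th listed arm, and the event $\{X_j\ge m\}$, are determined by the roles of the first $m-1$ listed arms. The roles read along the list thus form a uniformly random permutation. Let $V(m)$ count the top roles among the first $m$. Then $Z\le V(X_j)$.

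*First bound.* Fix a top role. Let $y_m$ be the probability that $X_j\ge m$ and this role is not among the first $m-1$. Let $p_m$ be the probability that $X_j\ge m$ and this role is the $m$-th. Then $p_m=y_m/(n_j-m+1)$ and $y_{m+1}\le y_m-p_m$, so $p_m$ is nonincreasing. Chebyshev's sum inequality gives
$$\mathbb E_0X_j\ge\sum_my_m=\sum_m(n_j-m+1)p_m\ge\frac{n_j}2\sum_mp_m.$$
Summing over the $n$ top roles gives $n\,\mathbb E_0X_j\ge\frac{n_j}2\mathbb E_0V(X_j)\ge\frac{n_j}{2}\mathbb E_0Z$.

*Second bound.* Each $V(m)$ is hypergeometric, with mean $nm/n_j$ and variance at most $n/4$. Let $m_i=\lceil in_j/\ell\rceil$ for $1\le i\le\ell$, and let $\Xi=\max_i|V(m_i)-nm_i/n_j|$. Then $\mathbb E_0\Xi\le\sqrt{\ell n}/2\le n/(2\ell)$.

If $X_j\ge1$, the least $m_i\ge X_j$ satisfies $m_i-X_j<n_j/\ell$. Therefore
$$Z\le V(X_j)\le\frac{nX_j}{n_j}+\frac n\ell+\Xi.$$
This also holds when $X_j=0$. Taking expectations completes the proof. ∎

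**Proof of Theorem 8.** Combine Lemmas 16, 17 and 18. ∎

Large jumps are not essential for this theorem. Spreading each jump $u(k_j)$ evenly over the depths in $(k_{j-1},k_j]$ reduces its height to $6q_j$ and leaves all dyadic prefix means unchanged. In the definitions of $X_j$ and $Z$, the pull count $k_j$ then becomes $k_{j-1}+1$, which loses at most a factor of two.

**Proof of Theorem 9.** The upper bound follows from Lemma 4 and Theorem 5(i) with $B_0=B$.

For the lower bounds, fix an integer $n_*\in[2,K]$. Let $w_a$ be the largest power of two not exceeding $h/\max\{a,n_*\}$. This is a profile with $n\ge n_*$. By Lemma 16, every relabeling of $\theta(w,1)$ has $H_{\rm NS}=\max_{a\ge2}aw_a\le h$.

With $n_*=2$,
$$|w|\ge\frac h2\left(\frac12+\sum_{a=2}^K\frac1a\right)\ge\frac h2\log K.$$
Since $\log(1/\delta)>1$, Theorem 8 gives $B^*\ge h\log K/56$.

Now take $n_*=\ell^3$. At least $\log_2(K/n_*)-1$ scales satisfy $h/K\le k_j\le h/n_*$. Each has $j\ge1$ and $n_j=\lfloor h/k_j\rfloor$, so it contributes at least $(h-k_j)/2$ to $|w|$. These $k_j$ sum to at most $2h/n_*\le h$. Thus $|w|\ge\frac h2\log_2\frac K{4\ell^3}$. The second claims of Lemmas 17 and 18 give
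$$B^*\ge|w|\left(1-\sqrt\delta-\frac1{\ell^3}-\frac3{2\ell}\right)\ge|w|\left(1-\sqrt\delta-\frac2\ell\right).\qquad∎$$

**Proof of Theorem 10.** If $\sum_rv_r\le1/4$, apply Theorem 5 with $B_r=4v_rB$ for $r\in I$ and all other shares zero.

Conversely, suppose a correct policy exists. Let $t_r\ge2$ be the largest power of two not exceeding $2^rv_rB/K$. The instance $\theta((t_r,\dots,t_r),s_r)$ has $S_{(s_r)}=Kt_r\le2^rv_rB$, so the policy is correct on its relabelings. For all these instances, $\mathbb P_0$ is the same law, with all means zero.

Let $N(k)$ be the number of arms pulled at least $k$ times. Since $\delta\le1/4$, we have $s_r\le\frac52\,2^r\log(1/\delta)$. Lemma 17 therefore gives $\mathbb E_0N(t_r)\ge2^{-r}K/35$. As $N$ is nonincreasing, for every $j$,
$$\mathbb E_0N(k_j)\ge\frac K{35}\max_{r\in I:\,t_r\ge k_j}2^{-r}\ge\frac K{70}\sum_{r\in I:\,t_r\ge k_j}2^{-r},$$
where an empty maximum is zero. Consequently
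$$B\ge\sum_j(k_j-k_{j-1})\,\mathbb E_0N(k_j)\ge\frac K{70}\sum_{r\in I}2^{-r}t_r\ge\frac B{140}\sum_{r\in I}v_r.\qquad∎$$

**Proof of Theorem 11.** Define two instances by their nonzero means:
$$\begin{aligned}\theta:&\quad\mu_1(1)=2\epsilon,\quad\mu_1(2)=6q_1(\delta),\quad\mu_2(4)=12q_2(\delta');\\ \theta':&\quad\mu_2(1)=2\epsilon,\quad\mu_2(4)=12q_2(\delta').\end{aligned}$$
Under $\theta$, arm 1 is the only good arm and $\tau^{(\delta)}_{1,a}\le2$ for all $a\ne1$. So $H_{\rm NS}^{(\delta)}\le2K$. Under $\theta'$, arm 2 is the only good arm and $\tau^{(\delta')}_{2,a}\le4$ for all $a\ne2$. So $H_{\rm NS}^{(\delta')}\le4K$.

Let $p\ge3/4$ and $p'$ be the probabilities of recommending arm 1 under $\theta$ and $\theta'$. The entry that depends on $\delta'$ is common to both instances. The Kullback–Leibler divergence between the laws of the full streams is therefore
$$\frac{8\epsilon^2+36q_1(\delta)^2}{2\sigma^2}\le\frac1{16}+72L_1,\qquad\text{where }3\le L_1=L_1(\delta)\le\log\frac{14K}\delta.$$
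By data processing, this divergence is at least the binary relative entropy $\mathrm{kl}(p,p')\ge p\log(1/p')-\log2$. Hence
$$\log(1/p')\le\tfrac43\left(72L_1+\tfrac1{16}+\log2\right)\le97L_1.$$
Arm 1 is bad under $\theta'$, so the claim follows. ∎

**Proof of Proposition 12.** Index the arms modulo 5. Let $\theta_0$ have all target-time means zero. Choose its means at depths $k_1,\dots,k_5$ so that, at each scale $m\in\{1,\dots,5\}$, the prefix means of arms $m+1,\dots,m+5$ are
$$0,\quad0.8q_m,\quad1.6q_m,\quad2.4q_m,\quad3.2q_m.$$
All other means are zero.

For $1\le i\le5$, obtain $\theta_i$ from $\theta_0$ by setting $\mu_{i+1}(1)=-2\epsilon$. Then arm $i+1$ is the only bad arm. We have $\bar d_{i,i+1}(k_m)>-0.8q_m$ for $0\le m<i$, and $\bar d_{i,i+1}(k_i)>3.2q_i$. So $\tau_{i,i+1}\le32$.

Under $\theta_0$, the policy recommends some arm $i+1$ with probability at least $1/5$. The total variation distance between the laws of the streams under $\theta_0$ and $\theta_i$ is at most $2\epsilon/(\sigma\sqrt{2\pi})<1/10$. The policy therefore errs under $\theta_i$ with probability more than $1/10$. ∎
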